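\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\tr}{\operatorname{tr}}
\def\mS{{\bm S}}\def\mL{{\bm L}}\def\mI{{\bm I}}\def\mA{{\bm A}}
\def\Sig{{\bm\Sigma}}\def\gE{{\mathcal E}}\def\gG{{\mathcal G}}\def\gW{{\mathcal W}}

\title{Well-Conditioned Load Noise Cannot Hide a Planar Power Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which covariance load noise should have if released DC power flow angles are to keep every line susceptance differentially private. Earlier upper bounds favor a small condition number. We determine the order of the best privacy loss over all Gaussian space--time covariances with condition number at most $\chi$. For $T$ snapshots and line changes of size $\Delta$ it is governed by $T\Delta^2(1+B/\chi)$, where $B$ is the largest squared biharmonic length of a line over the admissible susceptances. Our main result is that $B$ is large on every planar grid of bounded degree. With $n$ buses and susceptances known up to a factor $1+\tau$, it is at least of order $\exp(c\sqrt{\tau\ln n})$, and at least of order $n^{c\tau}$ when the inner faces are bounded. The square lattice shows that the last exponent is sharp up to the constant $c$, although its value at the nominal susceptances is only logarithmic. An ill-conditioned noise, generated by exchanges between neighboring buses, removes the dependence on $n$.
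\end{abstract}

\noindent\textbf{Keywords:} Differential Privacy (DP), Graph Filters, DC Power Flow, Planar Graphs

\section{Introduction}
A network driven by random inputs can be identified from its outputs, but the same randomness limits what a finite record reveals. Campbell et al.\ \cite{source} turn this observation into a privacy guarantee. They consider the release
\begin{equation}
\tilde{\bm y}_t=\bm H(\mS)\tilde{\bm u}_t,\qquad t=1,\dots,T,
\end{equation}
where $\bm H$ is a graph filter, $\mS$ is a graph shift operator (GSO), and the inputs already carry Gaussian noise. They bound the privacy loss of $\mS$ in the following sense.

\begin{definition}[\cite{dwork}]
A release $\tilde{\bm Y}$ is $(\epsilon,\delta)$-DP with respect to the GSO if
$\Pr_{\mS}[\tilde{\bm Y}\in O]\le e^\epsilon\Pr_{\mS'}[\tilde{\bm Y}\in O]+\delta$
for all adjacent $\mS,\mS'$ and all events $O$.
\end{definition}

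From their bound they conclude that the noise covariance should have a low condition number. We ask what that restriction costs. How much privacy can well-conditioned noise give on a given network, and what is the best such noise?

\subsection{Load Noise and Electrical Flows}
The approach of \cite{source} has been extended to AC power flow \cite{ac1,ac2}. These works bound the loss of particular mechanisms from above. To compare covariances we also need lower bounds.

The quantity that decides the question is the biharmonic distance \cite{lipman} between the ends of a line. Its weighted squares sum to the trace of the Laplacian pseudoinverse \cite{black}. Together with the eigenvalue bounds of \cite{klpt}, this gives a line of squared biharmonic length $\Omega(\ln n)$ in every planar graph of bounded degree. The unit square lattice shows that nothing more holds for fixed weights.

DP, however, concerns all admissible weights. In the continuum, Meyers \cite{meyers} and Piccinini and Spagnolo \cite{ps} constructed nearly constant conductivities that make a gradient blow up like a power. Those constructions are explicit solutions in polar coordinates. We prove an analogue for planar graphs with no symmetry or regular structure, using the rectangle tiling of Brooks, Smith, Stone and Tutte \cite{bsst}. The main step is a lower bound on the overlap of two electrical flows, a kind of sum that was bounded from above in \cite{srs}.

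\subsubsection{Application domain}
We study the DC power flow model, which is the motivating application of \cite{source}. The inputs are loads, the outputs are voltage angles, and the filter is the pseudoinverse of the weighted Laplacian. The route of each line is public and its susceptance is known up to a tolerance. Lower bounds in this setting also apply to every larger class of secret networks.

\section{Problem Formulation}
Let $\gG=(\mathcal V,\gE)$ be a connected simple graph with $n\ge2$ vertices and degrees at most $d$. The letters $c,C$ denote positive constants that depend only on $d$. Orient each edge $f$ from $f^-$ to $f^+$, and put $b_f=1_{f^+}-1_{f^-}$ and $\nabla g(f)=b_f^\top g$. For a tolerance $0<\tau\le1$, the admissible GSOs are
\begin{equation}
\mS=\mS_w=\sum_{f\in\gE}w_fb_fb_f^\top,\qquad w\in\gW:=[1,1+\tau]^{\gE}.
\end{equation}
We write $\mL$ for the GSO with unit weights. Two admissible GSOs are adjacent if their weights differ on one edge by at most $\Delta$, where $0<\Delta\le\tau$. The release is
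\begin{equation}
\tilde{\bm Y}=\mS^\dagger\tilde{\bm U},\qquad
\operatorname{vec}\tilde{\bm U}\sim\mathcal N(\operatorname{vec}\bm M,\Sig),
\end{equation}
where $\bm M\in\mathbb R^{n\times T}$ is fixed and $\Sig\succ0$ may correlate buses and times arbitrarily. Let $\epsilon^*(\chi,\delta)$ be the infimum of the $\epsilon$ for which some $\Sig$ of condition number at most $\chi$ gives $(\epsilon,\delta)$-DP. The noise power is unrestricted. Finally, define
\begin{equation}
B=B(\gG,\tau):=\max_{w\in\gW,\ e\in\gE}\norm{\mS_w^\dagger b_e}_2^2 .
\end{equation}

We use some standard facts about the potential $\phi=\mS^\dagger b_e$. The effective resistance $R=\nabla\phi(e)=\phi^\top\mS\phi$ lies in $[1/(2d),1/w_e]$. The values of $\phi$ have mean zero and lie between $\phi(e^-)$ and $\phi(e^+)$. Hence $\norm\phi_\infty\le1$ and $c\le B\le n$. Since $\mS^\dagger$ is symmetric,
\begin{equation}\label{eq:recip}
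\norm{\nabla\mS^\dagger q}_\infty\le\sqrt B\,\norm q_2\qquad\text{for all }q\in\mathbb R^n .
\end{equation}

\section{Analysis}
We first solve the covariance design problem on an arbitrary graph.

\begin{theorem}\label{th:cov}
Let $\chi\ge1$, $0<\delta\le1/4$ and $\eta=T\Delta^2(1+B/\chi)$. Then
\begin{equation}
c\eta-C\le\epsilon^*(\chi,\delta)\le C(\eta+\sqrt\eta)\ln(1/\delta).
\end{equation}
The upper bound holds for $\Sig=\mI_T\otimes\Sig_0$ with
\begin{equation}\label{eq:opt}
\Sig_0=\sigma^2\Big(\frac1\chi\mI+\Big(1-\frac1\chi\Big)\frac{\mL}{2d}\Big),
\end{equation}
provided that $\sigma\ge\norm{\nabla\mS^\dagger\bm m}_\infty$ for all admissible $\mS$ and all columns $\bm m$ of $\bm M$.
\end{theorem}

\begin{proof}
Only the projection of the inputs on $\bm1^\perp$ affects the release. We work in that space and replace $\Sig$ by its compression, which does not increase the condition number. Let $\mS'=\mS+\theta b_eb_e^\top$ be adjacent to $\mS$, and multiply the release by $\Sig^{-1/2}(\mI_T\otimes\mS')$. The result is $a+z$ under $\mS'$ and $(\mI+\mA)(a+z)$ under $\mS$, where $a$ is the whitened mean, $z$ is standard normal, and
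\[
\mA=\theta\,\Sig^{-1/2}(\mI_T\otimes b_e\phi^\top)\Sig^{1/2}.
\]
This matrix has rank $T$ and satisfies $\mA^2=\theta R\mA$. Also $1+\theta R\in[1/2,2]$.

\emph{Upper bound.} For \eqref{eq:opt} we have $\Sig_0\succeq\sigma^2\mL/(2d)$. Thus $b_e^\top\Sig_0^{-1}b_e\le2d/\sigma^2$, while $\phi^\top\Sig_0\phi\le\sigma^2(1+B/\chi)$. It follows that $\norm\mA_F^2\le C\eta$, and the condition on $\sigma$ gives $\norm{\mA a}_2^2\le C\eta$. Under $\mS$ the log-likelihood ratio is
\[
-T\ln(1+\theta R)+z^\top\mA(a+z)+\tfrac12\norm{\mA(a+z)}_2^2 .
\]
Since $\tr\mA=T\theta R$, its mean is at most $C\eta$. Its variance is at most $C(\eta+\eta^2)$. A Gaussian polynomial of degree two exceeds its mean by $C\ln(1/\delta)$ standard deviations with probability at most $\delta$ \cite[Ch.~6]{janson}. This gives the claimed DP guarantee.

\emph{Lower bound.} Take $w,e$ attaining $B$, and an admissible $\theta=\pm\Delta/2$. Each nonzero singular value of $\mA$ is at least $|\theta|\sqrt{2B/\chi}$. It is also at least $|\theta|R$, because $\mA$ acts as $\theta R$ on its range. Its square is therefore at least $c\eta/T$.

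As a multiple of an idempotent, $\mA$ is orthogonally similar to the direct sum of a zero block and $T$ rank-one blocks $\mA_t$ of size at most two. We have $(\mI+\mA_t)^{-1}=\mI-\mA_t/(1+\theta R)$. Hence the squared singular values $\nu$ of $\mI+\mA_t$ satisfy
\[
\sum_\nu(\nu+\nu^{-1}-2)=\frac{2(\theta R)^2}{1+\theta R}
+\big(1+(1+\theta R)^{-2}\big)\norm{\mA_t}_F^2\ge\frac{c\eta}T .
\]
So at least $T$ eigenvalues $\nu$ of $(\mI+\mA)(\mI+\mA)^\top$ have $\nu+\nu^{-1}-2\ge c\eta/T$, and $k=\lceil T/2\rceil$ of them lie on the same side of $1$. Project on their eigenvectors, then center and rescale. This gives a statistic $X\in\mathbb R^k$ that is standard normal under one hypothesis. Under the other it is Gaussian with covariance at least $(1+u)\mI$, where $\min(u,u^2)\ge c\eta/T$.

The median of a chi-square variable with $k$ degrees of freedom exceeds $k-2/3$ \cite{chen}. By Anderson's inequality, the event $\norm X_2^2\ge(1+u)(k-2/3)$ has probability at least $1/2$ under the second hypothesis. Its threshold is at least $k+uk/3-1$, so Bernstein's inequality bounds its probability under the first by $Ce^{-c\eta}$. DP now requires $1/2\le Ce^{\epsilon-c\eta}+1/4$.
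\end{proof}

The covariance \eqref{eq:opt} is easy to realize. Each bus adds independent noise, and each line draws one more Gaussian variable that is added at one end and subtracted at the other. Such cancelling noise is known from private averaging \cite{gopa}.

By Theorem~\ref{th:cov}, the loss stays bounded as the network grows exactly when $\chi$ is at least of order $B$. On expanders white noise suffices, since $B\le2/\lambda_2(\mL)^2$. Our main result is that this never happens for planar graphs. Say that a plane graph has \emph{bounded inner faces} if every face except the outer one has at most $d$ edges that are not bridges. This allows arbitrary radial feeders.

\begin{theorem}\label{th:planar}
If $\gG$ is planar, then $B\ge c\exp(c\sqrt{\tau\ln n})$. If it has a drawing with bounded inner faces, then $B\ge c\,n^{c\tau}$.
\end{theorem}

\begin{corollary}
Suppose that Gaussian load noise with condition number $\chi$ gives $(\epsilon,\delta)$-DP on a planar grid, with $\delta\le1/4$. Then, whatever its power and temporal correlation,
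\[
\chi\,(1+\epsilon)\ge c\,T\Delta^2\exp(c\sqrt{\tau\ln n}).
\]
With bounded inner faces, $\chi(1+\epsilon)\ge c\,T\Delta^2n^{c\tau}$.
\end{corollary}

To prove Theorem~\ref{th:planar} we find a line on which a spread-out load of norm at most one produces a flow of constant size. We show that this flow is sensitive to the weights at many scales around the line. Adjusting all of those scales together multiplies their effects.

\subsection{The Rectangle Tiling}
Fix a drawing of $\gG$, weights $w\in\gW$ and an edge $e$. Put $\phi=\mS^\dagger b_e$ and $\beta=2+B$. For a function $\psi$ on faces, let $\nabla^*\psi(f)$ be its value to the left of $f$ minus its value to the right. The fields $\nabla^*\psi$ are exactly the circulations, so they are orthogonal to all gradients. Since $w\nabla\phi-1_e$ is a circulation, we can choose $\psi$ with
\[
\nabla^*\psi=w\nabla\phi-1_e .
\]
Let $I_f$ be the closed interval between the values of $\phi$ at the ends of $f$. Let $J_f$ be the closed interval between the values of $\psi$ on its sides, and let $P_f=I_f\times J_f$. Then
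\[
|J_f|=w_f|I_f|\quad(f\ne e),\qquad |J_e|+w_e|I_e|=1 .
\]
Call a number generic if neither it nor its negative is a value of $\phi$ or $\psi$. For generic $x,y$,
\[
0=\sum_f\nabla1_{\phi>x}(f)\,\nabla^*1_{\psi>y}(f)=\sum_{f\ne e}1_{P_f}(x,y)-1_{P_e}(x,y).
\]
Thus the rectangles $P_f$ with $f\ne e$ tile $P_e$, as in \cite{bsst}. Add a constant to $\psi$ so that $0$ is a median of the midpoints of the $J_f$. All values of $\psi$ lie in $J_e$, so $|\psi|\le1$. Write
\[
Q_\rho=[-\rho,\rho]^2,\qquad \gE_\rho=\{f:P_f\not\subset Q_\rho\}.
\]
When $B$ is small, most rectangles cluster near the origin.

\begin{lemma}\label{lem:count}
For $0<\rho\le1$ we have $|\gE_\rho|\le C\beta^3\rho^{-2}$.
\end{lemma}

\begin{proof}
Since $\norm\phi_2^2\le\beta$,
\begin{equation}\label{eq:xcount}
\#\{f:I_f\not\subset[-X,X]\}\le d\beta X^{-2}\qquad(X>0).
\end{equation}
For the other coordinate we use isoperimetry (compare \cite{black}). Given $A\subset\mathcal V$ with edge boundary $\partial A$, put $q=1_A-|A|/n$. By \eqref{eq:recip},
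$\norm q_2^2=1_A^\top\mS\mS^\dagger q\le2|\partial A|\sqrt\beta\norm q_2$. Hence
\begin{equation}\label{eq:iso}
\min(|A|,n-|A|)\le8\beta|\partial A|^2 .
\end{equation}

For $y>0$, let $k(y)$ count the edges with $y\in J_f$, and let $N(y)$ count those with $\max J_f\ge y$. Call $f$ high if $\min J_f>y$ and low if $\max J_f<y$. Let $A$ consist of the vertices all of whose edges are high. Any other endpoint of a high edge meets an edge counted by $k(y)$, as one sees by going around its faces. So $|\partial A|\le2dk(y)$, and there are at most $d|A|+2dk(y)$ high edges. There are at most $d(n-|A|)$ low edges. By the choice of median, the high edges outnumber the low ones by at most $k(y)$. Now \eqref{eq:iso} gives
\begin{equation}\label{eq:Nk}
N(y)\le C\beta k(y)^2 .
\end{equation}

Next we average $k$ over $[\rho,2\rho]$, assuming $N(\rho)>0$. For $f\ne e$ put $\ell_f=|J_f\cap[\rho,2\rho]|\le2|I_f|$. Comparing areas, the edges with $I_f\subset[-X,X]$ satisfy $\sum\ell_f^2\le4X\rho$. At most $N(\rho)$ of the $\ell_f$ are nonzero. Group the remaining edges by the least $j\ge0$ with $I_f\subset[-2^{j+1}X,2^{j+1}X]$. Cauchy--Schwarz and \eqref{eq:xcount} give
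\[
\sum_{f\ne e}\ell_f\le2\sqrt{X\rho N(\rho)}+C\sum_{j\ge0}\sqrt{\frac{\beta\rho}{2^jX}} .
\]
For $X=\sqrt{\beta/N(\rho)}$ this is at most $C\sqrt\rho\,(\beta N(\rho))^{1/4}$. The average of $k$ is at most $1+\rho^{-1}\sum\ell_f$, so \eqref{eq:Nk} yields
\[
N(2\rho)\le C\beta+C\beta^{3/2}\rho^{-1}\sqrt{N(\rho)} .
\]
The finite number $N^*=\sup_{0<\rho\le1}\rho^2N(\rho)$ therefore satisfies $N^*\le C\beta+C\beta^{3/2}\sqrt{N^*}$. Thus $N^*\le C\beta^3$. Negative levels are treated in the same way.
\end{proof}

\subsection{Sensitivity of a Line Flow}
Let $K\ge16$ be an integer and $\rho_k=2^{-k}$. Let $g$ be a function on vertices that is harmonic, meaning $(\mS g)(v)=0$, at every endpoint $v$ of an edge in $\gE_{\rho_K}$. Assume that $D:=\nabla g(e)>0$, and define
\[
\Lambda=\sum_fw_f|\nabla\phi(f)||\nabla g(f)|,\qquad
a_k=\rho_k\Big(\sum_{f\in\gE_{\rho_k}}|\nabla g(f)|^2\Big)^{1/2}.
\]
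The term $f=e$ shows that $\Lambda\ge cD$. The next two lemmas give a much larger bound.

\begin{lemma}\label{lem:band}
For integers $W\ge0$ and $4\le K'\le K$,
\[
(K'-3)D\le2W\Lambda+C\,2^{-W/2}\sum_{j=1}^{K'}a_j .
\]
\end{lemma}

\begin{proof}
Define $s(x,y)=\nabla g(f)/\nabla\phi(f)$ inside each nondegenerate $P_f$ with $f\ne e$, and $s=0$ elsewhere. Then $\iint|s|\le\Lambda$, and the integral of $s^2$ outside $Q_{\rho_j}$ is at most $2a_j^2/\rho_j^2$. For generic $y$, orthogonality of gradients and circulations gives
\[
\int s(x,y)\,dx=\sum_{f\ne e}\nabla g(f)\nabla^*1_{\psi>y}(f)=D\,1_{J_e}(y).
\]
For generic $x$ with $|x|>\rho_K$, the function $g$ is harmonic on $\{\phi>x\}$ or on its complement. So $1_{\phi>x}^\top\mS g=0$, and
\[
\int s(x,y)\,dy=\sum_{f\ne e}w_f\nabla g(f)\nabla1_{\phi>x}(f)=-w_eD\,1_{I_e}(x).
\]
Since $|J_e|+w_e|I_e|=1$, we obtain for $4\le k\le K$ that
\[
\iint_{|y|>\rho_k}s-\iint_{|x|>\rho_k}s\ge(1-6\rho_k)D\ge D/2 .
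\]
The left side is at most the integral of $|s|$ over
\[
H_k=\{\min(|x|,|y|)\le\rho_k<\max(|x|,|y|)\}.
\]
For $1\le j\le k$, this set meets the annulus $Q_{\rho_{j-1}}\setminus Q_{\rho_j}$ in area $8\rho_j\rho_k$. By Cauchy--Schwarz, that part contributes at most $4\cdot2^{-(k-j)/2}a_j$. Use this bound when $j\le k-W$, and the integral of $|s|$ over the whole annulus otherwise. Now sum over $4\le k\le K'$. Each whole annulus is used at most $W$ times, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:faces}
If the inner faces are bounded and $\beta\le2^K$, then
\[
\sum_{1\le j\le K/2}a_j\le C\Lambda+C\,2^{-K}\norm{\nabla g}_\infty .
\]
\end{lemma}

\begin{proof}
Subtract a constant so that $g(e^-)=0$. Let $G_I(\rho)$ be the maximum of $|g|$ over endpoints of edges with $I_f\not\subset[-\rho,\rho]$, and let $Z(\rho)$ be the sum of $|\nabla g|^2$ over those edges. Define $G_J(\rho)$ like $G_I(\rho)$, using $J_f$. Empty maxima are zero, and all three functions are nonincreasing. Let $V(x)$ be the sum of $|\nabla g(f)|$ over the edges for which $I_f$ or $J_f$ contains $x$ or $-x$. Then
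\begin{equation}\label{eq:V}
\int_0^1V(x)\,dx\le2\Lambda+D\le C\Lambda .
\end{equation}
Below, $\rho\ge\rho_K$, and $x,y>\rho_K$ are generic. In Steps 1--3 we treat positive levels, since negative levels are symmetric.

\emph{Step 1: $G_J(y)\le V(y)$.}
If some face has $\psi>y$, the circulation $\nabla^*1_{\psi>y}$ is nonzero and splits into edge-disjoint directed cycles. The function $\phi$ strictly increases along each of their edges other than $e$. So there is just one cycle, it contains $e$, and $|g|\le V(y)$ on it. Consider the vertices that meet a face with $\psi>y$. Those off the cycle have $\psi>y$ on all their faces, so all their neighbors are in the same set. The maximum principle extends the bound to this set.

\emph{Step 2: $Z(x)\le4G_I(x)V(x)$.}
Sum the equation $g\cdot\mS g=0$ over $A=\{\phi>x\}$. The weighted energy of the edges meeting $A$ equals
\[
\sum_{v\in A,\ v'\notin A}w_{vv'}\,g(v')\big(g(v')-g(v)\big)\le2G_I(x)V(x),
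\]
where the sum runs over edges. Add the corresponding bound for $\{\phi<-x\}$.

\emph{Step 3: $G_I(2\rho)\le D+G_J(\rho)+C\sqrt{Z(\rho)}$.}
Take $x\in(\rho,2\rho)$ with $A=\{\phi>x\}$ nonempty. By the dual of the argument in Step 1, the edges of $\partial A$ form one simple dual cycle through $e$. The boundary of each face on this cycle therefore crosses level $x$ exactly twice. In particular, the endpoints in $A$ of two consecutive edges of $\partial A$ are joined by a simple path in $A$ along their common face. This path contains no bridge. Indeed, by the cycle argument of Step 1, every edge $f\ne e$ with $\nabla\phi(f)\ne0$ lies on a cycle through $e$, so both endpoints are in the same 2-edge-connected component.

Start at any edge of $\partial A$ other than $e$. At least one of the two arcs of the dual cycle leading to $e$ avoids the outer face. Follow it, stopping at the first edge that is $e$ or has $J_f\not\subset[-\rho,\rho]$. At the endpoints of that edge, $|g|\le D+G_J(\rho)$. Let $h_f$ be the sum of $|\nabla g|$ over the non-bridge edges that are counted in $Z(\rho)$ and lie on an inner face adjacent to $f$. The paths just described show that, at all endpoints of $\partial A$,
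\[
|g|\le D+G_J(\rho)+\sum_{f\ne e:\ x\in I_f,\ J_f\subset[-\rho,\rho]}h_f .
\]
The maximum principle gives the same bound on $A$.

The average of the last sum over $x\in(\rho,2\rho)$ is $\rho^{-1}\sum\ell_fh_f$. Here $\ell_f=|I_f\cap[\rho,2\rho]|$, and the sum runs over non-bridge edges $f\ne e$ with $J_f\subset[-\rho,\rho]$. Comparing areas gives $\sum\ell_f^2\le2\rho^2$. Bounded inner faces give $\sum h_f^2\le CZ(\rho)$. Step 3 follows by Cauchy--Schwarz.

\emph{Step 4: $\sum_{f\in\gE_{2\rho}}|\nabla g(f)|^2\le CG^2$, where $G=G_I(\rho)+G_J(\rho)$.}
On the plane define $\zeta_0(z)=\min\{1,(\norm z_\infty/\rho-1)_+\}$, and let $\omega_f$ be its oscillation on $P_f$. If $f\ne e$ and $\omega_f>0$, then $P_f$ meets $Q_{2\rho}$, so
\[
\omega_f^2\le4\min(1,|I_f|/\rho)^2\le4\rho^{-2}\operatorname{area}(P_f\cap Q_{3\rho}).
\]
Hence $\sum_f\omega_f^2\le C$. Let $\zeta(v)$ be the minimum of $\zeta_0(\phi(v),\psi(F))$ over the faces $F$ at $v$. Each of these values is within $\sum_{f\ni v}\omega_f$ of $\zeta(v)$, so $\sum|\nabla\zeta|^2\le C$.

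If $\zeta(v)>0$, all edges at $v$ lie in $\gE_\rho$. Then $g$ is harmonic at $v$, and $|g|\le G$ at $v$ and its neighbors. Writing a bar for the average over the ends of an edge, we get
\[
0=(\zeta^2g)^\top\mS g=\sum_fw_f\nabla g\,\big(\overline{\zeta^2}\,\nabla g+2\bar g\,\bar\zeta\,\nabla\zeta\big).
\]
Cauchy--Schwarz gives $\sum\overline{\zeta^2}|\nabla g|^2\le CG^2$. Finally, each $f\in\gE_{2\rho}$ has $|\nabla g(f)|\le2G$ and an endpoint $v$ with $1\le\zeta(v)+\sum_{f'\ni v}\omega_{f'}$. Square this inequality, multiply by $|\nabla g(f)|^2$ and sum over $f$ to finish Step 4.

\emph{Step 5: summation.}
Put $u_k=\rho_kG_I(\rho_k)$ and $m_k=\rho_kD+\int_{\rho_{k+1}}^{\rho_k}V$. By \eqref{eq:V}, $\sum_km_k\le C\Lambda$. For $1\le k<K$, averaging Steps 1 and 2 over $(\rho_{k+1},\rho_k)$ gives
\[
\rho_kG_J(\rho_k)\le Cm_k,\qquad \rho_k^2Z(\rho_k)\le Cm_ku_{k+1}.
\]
Step 4 then gives $a_{k-1}\le C(u_k+m_k)$, and Step 3 gives
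\[
u_{k-1}\le Cm_k+C\sqrt{m_ku_{k+1}}\le Cm_k+2^{-16}u_{k+1},
\]
with a larger constant in the last expression. By the maximum principle, $\{\phi>\rho\}$ and $\{\phi<-\rho\}$ are connected and meet $e$ when nonempty. They have at most $\beta\rho^{-2}$ vertices, so $u_k\le C4^K\norm{\nabla g}_\infty$ for all $k\le K$. From any index at most $K/2+1$, the recurrence can be iterated at least $K/4-1$ times. Therefore
\[
\sum_{k\le K/2+1}u_k\le C\Lambda+CK2^{-4K}4^K\norm{\nabla g}_\infty ,
\]
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:planar}]
Since $B\ge c$, it suffices to bound $\beta$ for large $n$. Put $K=\lfloor\frac1{20}\log_2n\rfloor$. We may assume $\beta\le2^K$, because otherwise both claims hold.

The planar separator theorem \cite{lt} and the degree bound give a set $A$ with $n/4\le|A|\le3n/4$ and $|\partial A|\le C\sqrt n$. Let $q=(1_A-|A|/n)/\sqrt n$, and let $w^0$ have all weights equal to $\sqrt{1+\tau}$. The load $q$ sends total flow $1_A^\top q\ge3\sqrt n/16$ across $\partial A$. So for some suitably oriented edge $e$, the function
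\[
\Phi(w)=b_e^\top\mS_w^\dagger q
\]
satisfies $\Phi(w^0)\ge c_1$, where $c_1>0$ depends only on $d$. We claim that every $w\in\gW$ with $\Phi(w)\ge c_1$ satisfies
\begin{equation}\label{eq:slope}
\sum_f\Big|\frac{\partial\Phi}{\partial\ln w_f}\Big|\ge\kappa\,\Phi(w),\qquad
\kappa=\begin{cases}cK/\ln\beta&\text{in general,}\\ cK&\text{for bounded inner faces.}\end{cases}
\end{equation}

Let $g_0=\mS^\dagger q$. The left side of \eqref{eq:slope} equals $\sum_fw_f|\nabla\phi(f)||\nabla g_0(f)|$. We first make $g_0$ harmonic on the set $U$ of endpoints of $\gE_{\rho_K}$. By Lemma~\ref{lem:count}, $|U|\le C2^{5K}\le Cn^{1/4}$. Let $h$ vanish outside $U$ and solve $\mS h=q$ on $U$. Every vertex is within distance $|U|$ of the complement of $U$, so
\[
\norm{\nabla h}_2^2\le q^\top h\le n^{-1/2}|U|\norm h_\infty\le n^{-1/2}|U|^{3/2}\norm{\nabla h}_2 .
\]
Thus $\norm{\nabla h}_2\le Cn^{-1/8}$. The function $g=g_0-h$ is harmonic on $U$. Its quantities $D$ and $\Lambda$ differ by $O(n^{-1/8})$ from $\Phi(w)$ and the left side of \eqref{eq:slope}, respectively, since $\phi^\top\mS\phi\le1$. In particular $D\ge c_1/2$. By \eqref{eq:recip}, $\norm{\nabla g}_\infty\le2\sqrt\beta$.

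Lemma~\ref{lem:count} now gives $a_j\le C\beta^2$. Apply Lemma~\ref{lem:band} with $K'=K$ and $W$ a sufficiently large constant multiple of $\ln\beta$, rounded up. Its last term is then at most $KD/2$, so $\Lambda\ge cKD/\ln\beta$. For bounded inner faces, take $W=0$ and $K'=\lfloor K/2\rfloor$ instead. Lemma~\ref{lem:faces} gives $KD\le C\Lambda+o(1)$. Since $K/\ln\beta\ge1$ and $D\ge c_1/2$, the errors are negligible in both cases. This proves \eqref{eq:slope}.

To finish, maximize
\[
\Phi(w)\exp\Big(-\frac\kappa2\norm{\ln w-\ln w^0}_\infty\Big)
\]
over $\gW$. A maximizer has $\Phi(w)\ge c_1$. It cannot be interior: by \eqref{eq:slope}, moving every $\ln w_f$ by the same small amount in the direction of its partial derivative would increase the objective. Hence $\norm{\ln w-\ln w^0}_\infty=\frac12\ln(1+\tau)$, and
\[
\sqrt\beta\ge\Phi(w)\ge c_1(1+\tau)^{\kappa/4}.
\]
For bounded inner faces this is the claimed bound. In general it gives $(\ln\beta+C)\ln\beta\ge c\tau\ln n$, which proves the first claim.
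\end{proof}

\subsection{Notes on Non-Gaussian Noise}
Replacing white Gaussian noise by Laplace or heavier-tailed noise does not avoid the obstruction.

\begin{corollary}
Fix $d,\tau,\Delta$ and a nonconstant real random variable. Perturb the loads by independent copies of it, at any common scale. On planar grids with $n\to\infty$, some adjacent pair of GSOs gives releases whose total variation distance tends to $1$, even for $T=1$.
\end{corollary}

\begin{proof}
Rescale so that the input is $\bm m+\xi$, with the law of each $\xi_v$ fixed. Take the pair used for the lower bound in Theorem~\ref{th:cov}. The statistic $b_e^\top(\mS'\tilde{\bm y}-\bm m)$ equals $b_e^\top\xi$ under $\mS'$, and this law does not depend on $n$. Under $\mS$ it equals $b_e^\top\xi+2\theta\phi^\top(\bm m+\xi)$. The Kolmogorov--Rogozin inequality \cite{rogozin} implies that a sum $\sum_v\alpha_v\xi_v$ with bounded coefficients lies in any interval of a fixed length with probability $O(1/\norm\alpha_2)$. Here $\alpha=b_e+2\theta\phi$ has bounded entries, and $\norm\alpha_2\to\infty$ by Theorem~\ref{th:planar}.
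\end{proof}

\section{Evaluation on the Square Lattice}
We evaluate the bounds analytically on the $\sqrt n\times\sqrt n$ lattice. This example shows that the exponent in Theorem~\ref{th:planar} has the right order.

\begin{theorem}
On the square lattice, $\max_e\norm{\mL^\dagger b_e}_2^2\le C\ln n$, and
\[
c\,n^{c\tau}\le B\le C\,n^{C\tau}\ln n .
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{th:planar}. The unit eigenvectors $\varphi_{jk}$ of $\mL$ are products of cosines. Their eigenvalues satisfy $\lambda_{jk}\asymp(j^2+k^2)/n$, and $|\nabla\varphi_{jk}|^2\le4\lambda_{jk}/n$. Hence $\norm{\mL^\dagger b_e}_2^2\le(4/n)\tr\mL^\dagger\le C\ln n$.

For other weights we use the perturbation argument of \cite{meyers}. The projection $\Pi=\nabla\mL^\dagger\nabla^\top$ satisfies the classical bound $\norm\Pi_{p\to p}\le C_0p$ for $p\ge2$, with $C_0$ absolute. On $\mathbb Z^2$ this is the Calder\'on--Zygmund theorem \cite{stein}, since the kernel is $O(|x|^{-2})$ with differences $O(|x|^{-3})$. It passes to finite tori by periodization and to the square by reflection.

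If $\tau>1/(4C_0)$, use $B\le n$. Otherwise take $p=1/(2C_0\tau)$. The identity
\[
\big(\mI+\Pi\operatorname{diag}(w-1)\big)\nabla\mS^\dagger q=\nabla\mL^\dagger q
\]
gives
\[
\norm{\nabla\mS^\dagger q}_\infty\le2\norm{\nabla\mL^\dagger q}_p\le Cn^{1/p}\sqrt{\ln n}\,\norm q_2 .
\]
Maximizing over unit vectors $q$ completes the proof.
\end{proof}

Now compare utility for centered loads. White noise of variance $\sigma_0^2$ causes a squared angle error per snapshot of
$\sigma_0^2\tr[(\mS^\dagger)^2]\ge c\sigma_0^2n^2$ in expectation, and its privacy loss grows like a power of $n$. Take $\chi=\max(1,B)$ and $\sigma^2=\chi\sigma_0^2$ in \eqref{eq:opt}. This keeps the same white noise and adds exchanges along the lines. The privacy loss becomes bounded in $n$, while the added error is at most
\[
\chi\sigma_0^2\tr(\mS^\dagger\mL\mS^\dagger)\le C\sigma_0^2\,n^{1+C\tau}\ln^2n .
\]
For small $\tau$, this is a vanishing fraction of the original error.

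\section{Conclusion}
For DC power flow, a privacy guarantee independent of the grid size requires Gaussian load noise with condition number at least of order $B$, and the covariance \eqref{eq:opt} shows that this order is enough. On planar grids of bounded degree, any fixed tolerance on the susceptances makes $B$ grow faster than every power of $\ln n$. With bounded inner faces it grows like a power of $n$, and the least possible exponent has order $\tau$. These bounds are asymptotic and we have not optimized their constants. We have not proved the polynomial bound for planar graphs with arbitrarily long inner faces, and leave that case open.

\end{document}
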